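\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\hy}{\hat{y}}
\newcommand{\qT}{q^{(\mathrm{T})}}
\newcommand{\qS}{q^{(\mathrm{S})}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Self-Distillation under Label Noise:\\ Exact Thresholds and General Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In self-distillation (SD), a teacher is fitted to the given labels, and a student of the same form is then fitted to $\xi\cdot(\text{teacher's predictions})+(1-\xi)\cdot(\text{given labels})$. For logistic regression with a fraction $p$ of flipped labels, Das and Sanghavi found an interval of $p$ on which the student recovers every true label and the teacher does not. Their theorem requires $\xi=1$, a narrow range of regularization, orthogonal classes and exactly equal correlations within each class. We first solve their model for every $\xi$ and every regularization level. Exactly one value of $\xi$ succeeds for all $p<1/2$ at once. It is explicit, exceeds $1$, and works at every finite sample size. We then drop the assumptions on the feature geometry and find the large-sample limit of teacher and student for every measurable unit-norm kernel, allowing instance-dependent noise. The same thresholds hold for all sufficiently rich kernels, and hold approximately when the correlations only lie in a range. Finally, we give an example with i.i.d.\ data and i.i.d.\ flips in which the student has $100\%$ test accuracy, while the optimally regularized teacher does little better than guessing.
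\end{abstract}

\section{Introduction}
Knowledge distillation \cite{hinton} trains a student on the soft predictions of a teacher as well as on the given labels. For a loss $\ell$, a given label $\hy$, a teacher's prediction $\qT$ and a student's prediction $q$, the student pays
\begin{equation}\label{eq:kd}
\xi\,\ell(\qT,q)+(1-\xi)\,\ell(\hy,q),
\end{equation}
where $\xi$ is the imitation parameter \cite{lopez}. In \textbf{self-distillation} (SD) the two models have the same architecture, and yet the student is often the better one \cite{furlanello}.

Das and Sanghavi \cite[Theorem 5]{ds} gave an explanation for the cross-entropy loss with noisy labels. They take two orthogonal classes of $n\to\infty$ unit vectors, with inner product exactly $c$ within each class, and flip a fraction $p$ of the labels in each class. Let $\lambda$ be the $\ell_2$-regularization parameter and $r=(1-c)/(8n\lambda)$. They prove that if $\xi=1$, $r\in[0.10,0.54]$ and
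\begin{equation}\label{eq:old}
\max\Big(\frac{1.08-r}{2.08},\frac{1+r}{3.7}\Big)<p<1-\frac{0.51(1+r)^2}{1+2r},
\end{equation}
then the student assigns the true label to every training input, whereas the teacher repeats all the flipped labels. We call accuracy in this sense \emph{denoising accuracy}; Remark~\ref{rmk:test} explains how it differs from test accuracy. They leave two theoretical problems open: to treat general $\xi$, and to replace equal correlations by correlations that lie in a range or are equal only on average. We answer both.

\medskip
\noindent\textbf{Contributions:}

\noindent\textbf{(a)} In Section~\ref{sec:equi} we study equicorrelated features, without approximating the sigmoid.
\begin{itemize}
\item We find \textbf{one imitation parameter that works for every $p<1/2$}, at every sample size and every $\lambda>0$. It is the root $\xi^*>1$ of $\xi\log(2\xi-1)=2r$. We also determine exactly when no choice of $\lambda$ lets the teacher do the same (Theorem~\ref{thm:finite}). A multi-class version holds for the exact softmax (Theorem~\ref{thm:multi}).
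\item We obtain the \textbf{exact thresholds} for all $p$, $r$ and $\xi$ as $n\to\infty$. They replace \eqref{eq:old} by the sharp interval and show that $\xi^*$ is unique (Theorem~\ref{thm:exact}).
\item We separate SD from \textbf{optimal $\ell_2$ regularization in test accuracy}, by $100\%$ against nearly $50\%$ (Theorem~\ref{thm:test}).
\end{itemize}
\textbf{(b)} In Section~\ref{sec:general} we remove equicorrelation, orthogonality and class balance, and let $p$ depend on the input. For \textbf{every measurable unit-norm kernel}, teacher and student converge to the solutions of two entropy problems (Theorem~\ref{thm:limit}). This yields their exact accuracies for rich kernels, and a bound on the student's error that needs no richness (Theorem~\ref{thm:acc}). If the correlations lie in a range of width $\varepsilon$, the accuracies move by $O(\varepsilon^2)$ (Corollary~\ref{cor:range}). Equal correlation on average does not suffice, contrary to a hypothesis made in \cite{ds} (Remark~\ref{rmk:avg}).

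\section{Related Work}
With the squared loss, SD has been analyzed as a form of regularization \cite{mobahi}, with unconstrained $\xi$ \cite{ds,dang1}, and over several rounds \cite{pareek,lecoiu}. The idea of taking $\xi>1$ is due to \cite{ds}, where it is justified for linear regression and tested empirically for classification.

Two later papers are closest to ours. Jeong and Chung \cite{jeong} treat several classes and rounds, for block-structured Gram matrices and a linear approximation of the softmax. The number of rounds they need grows as the noise approaches its maximal level; they also propose a one-round method based on the teacher's top two classes. We use one round of \eqref{eq:kd} and keep the exact loss. Dang, Patil and Rinaldo \cite[Section 6]{dang2} take an affine combination of the predictions of the teacher and a purely distilled student. In a model with a feature correlation parameter $c$, they show that pure distillation fails for $p$ near $1/2$, and that for each $p<1/2$ some mixing weight gives $100\%$ accuracy. Our student is the minimizer of \eqref{eq:kd} itself. Its weight is explicit and is fixed before $p$, which is what lets us handle unknown and instance-dependent noise.

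For Gaussian mixtures, \cite{hard} proves gains from retraining on hard labels, and \cite{takanami} studies SD by the replica method. The optimal retraining rule of \cite{javanmard}, derived by approximate message passing, also subtracts a multiple of the noisy label. The cancellation behind our $\xi^*$ is similar in spirit.

Section~\ref{sec:general} builds on known tools. Lemma~\ref{lem:split} is a special case of the Dovbysh--Sudakov representation \cite{dovbysh}. The splitting of a predictor into a shared part and a part that only fits individual samples is familiar from benign overfitting \cite{frei,haas}. We also use the entropy dual of logistic regression \cite{jaakkola}, and the approximation of entropy problems by finitely many constraints \cite{borwein}.

\section{Logistic Regression with Equicorrelated Features}\label{sec:equi}
\textbf{Setting:} There are $N$ inputs $x_i$, with unit-norm features $\phi(x_i)$ in a Hilbert space and Gram matrix $K$. The true labels are $y_i\in\{0,1\}$ and the observed labels are $\hy_i\in\{0,1\}$. Write $\sigma(z)=1/(1+e^{-z})$, $\logit=\sigma^{-1}$ and $\hl=N\lambda$. To \emph{fit} targets $t\in\R^N$ is to minimize
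\begin{equation}\label{eq:obj}
\frac1N\sum_{i=1}^N\big[\log(1+e^{z_i})-t_iz_i\big]+\frac\lambda2\|\theta\|^2,\qquad z_i=\langle\theta,\phi(x_i)\rangle .
\end{equation}
The summand is the binary cross-entropy. The objective is strongly convex for all real targets. At its minimizer, the predictions $q_i=\sigma(z_i)$ satisfy
\begin{equation}\label{eq:kkt}
\theta=\hl^{-1}\sum_i(t_i-q_i)\phi(x_i),\qquad z=\hl^{-1}K(t-q).
\end{equation}

\noindent\textbf{Teacher Model:} The teacher fits $t=\hy$. Its predictions are $\qT_i$.

\medskip
\noindent\textbf{Student Model:} The student fits $t=\xi\qT+(1-\xi)\hy$ with the same $\lambda$, where $\xi\in\R$. This is the same as minimizing \eqref{eq:kd}, because \eqref{eq:obj} is affine in $t$. Its predictions are $\qS_i$. The choice $\xi=0$ gives back the teacher.

\medskip
A prediction is correct if it gives the true label probability more than $1/2$. The \emph{denoising accuracy} is the fraction of training inputs that are predicted correctly. The \emph{test accuracy} is the probability of a correct prediction on an independently drawn input.

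\begin{assumption}[\textbf{Equicorrelated Groups}]\label{a:equi}
The samples are partitioned into groups of arbitrary sizes, and the true label is constant on each group. For $i\ne j$, we have $K_{ij}=c\in(0,1)$ if $i$ and $j$ share a group, and $K_{ij}=0$ otherwise.
\end{assumption}
\noindent The model of \cite{ds} has two groups of size $n$. In this section we put $\kappa=(1-c)/\hl$, which equals $4r$ in that model. For $\kappa\ge0$, let $\xi^*=\xi^*(\kappa)$ be the unique solution in $[1,\infty)$ of
\begin{equation}\label{eq:xistar}
2\xi\log(2\xi-1)=\kappa .
\end{equation}

\subsection{Comparison of Student and Teacher}
\begin{theorem}[\textbf{One $\xi$ for All Corruption Levels}]\label{thm:finite}
Suppose Assumption~\ref{a:equi} holds and fewer than half of the labels in each group are flipped.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, the student with $\xi=\xi^*(\kappa)$ has $100\%$ denoising accuracy.
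\item[(ii)] The teacher is correct on all unflipped samples. Consider a group of size $n$ with flipped fraction $p>0$. If $cn(1-2p)\le1-c$, then the teacher is wrong on all its flipped samples for every $\lambda>0$. Otherwise it is correct on them for all large $\lambda$.
\end{enumerate}
\end{theorem}
\noindent Thus optimal SD strictly beats optimal regularization exactly when some corrupted group has $cn(1-2p)\le1-c$. For example, take any number of groups of size five, with two flips each and $c\le1/2$. Every teacher scores $60\%$, and each of their students scores $100\%$.

The proof, in Appendix~\ref{app:finite}, rests on one cancellation. Each logit of the teacher is the sum of an offset shared by the group and a term that fits the sample's own label. If the offset were zero, then at $\xi=\xi^*$ the student's target would be exactly $1/2$ for either observed label. Since the offset points to the majority label, every target falls on the majority side of $1/2$.

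We now turn to arbitrary $\xi$. For $p\in(0,1/2]$ and $\kappa\ge0$, let $u=u(p,\kappa)\in(0,1]$ be the unique solution of
\begin{equation}\label{eq:u}
p(1-p)\,u^2(e^{\kappa u}-1)=1-u .
\end{equation}
For $\kappa>0$ define
\begin{equation}\label{eq:thr}
\xi_-=\frac1u\Big(\frac1{2(1-p)}-\frac1\kappa\log\frac{2-3p}{p}\Big),\qquad
\xi_+=\frac1u\Big(\frac1{2p}+\frac1\kappa\log\frac{1-p}{3p-1}\Big),
\end{equation}
with $\xi_+=\infty$ if $p\le1/3$. For $\kappa=0$ put $\xi_\pm=\pm\infty$. For $p<1/2$ let
\[
\Acc(p,\kappa,\xi)=\begin{cases}1-p&\text{if }\xi<\xi_-,\\ 1&\text{if }\xi_-<\xi<\xi_+,\\ p&\text{if }\xi>\xi_+.\end{cases}
\]

\begin{theorem}[\textbf{Exact Thresholds}]\label{thm:exact}
Suppose Assumption~\ref{a:equi} holds with two groups of size $n\to\infty$, whose flipped fractions tend to $p\in(0,1/2)$. Let $c$ and $\hl>0$ be fixed.
\begin{enumerate}
\item[(i)] For every $\xi\notin\{\xi_-,\xi_+\}$, the student's denoising accuracy tends to $\Acc(p,\kappa,\xi)$.
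\item[(ii)] As equations in $p$, $\xi_-=0$ and $\xi_-=1$ have unique roots $p_{\rm T}$ and $p_{\rm S}$, and $0<p_{\rm T}<p_{\rm S}<1/2$. The teacher's limiting accuracy is $1$ below $p_{\rm T}$ and $1-p$ above it. The same holds for the student with $\xi=1$, with $p_{\rm S}$ in place of $p_{\rm T}$.
\item[(iii)] The only $\xi$ with limiting accuracy $1$ for all $p<1/2$ is $\xi^*(\kappa)$. For $p$ close enough to $1/2$, a fixed $\xi<\xi^*$ gives $1-p$ and a fixed $\xi>\xi^*$ gives $p$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Discussion:} The interval $(p_{\rm T},p_{\rm S})$ is the sharp form of \eqref{eq:old}, and it is non-empty for every $r>0$. At $r=0.3$, \eqref{eq:old} gives about $(0.375,0.461)$, whereas $(p_{\rm T},p_{\rm S})\approx(0.360,0.472)$. With $\xi^*\approx1.29$, the student wins on all of $(p_{\rm T},1/2)$. The proof is in Appendix~\ref{app:exact}.

\subsection{More Than Two Classes}
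With $C$ classes, we use one-hot labels, the softmax cross-entropy and the penalty $\frac\lambda2\|\theta\|_F^2$. A prediction is now correct if the true class has strictly the largest probability.

\begin{theorem}[\textbf{Exact Softmax}]\label{thm:multi}
Suppose Assumption~\ref{a:equi} holds. In each group, let the fraction of wrong labels be less than $1-1/C$, and let the $C-1$ wrong labels occur equally often. Let $\xi>1$ solve $\xi\log(1+C(\xi-1))=\kappa$. Then, for every $\lambda>0$, the student has $100\%$ denoising accuracy.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:multi}. At $C=2$ the equation differs from \eqref{eq:xistar} by a factor of two, because the softmax model has two weight vectors.

\subsection{Test Accuracy}
\begin{remark}[\textbf{Denoising Accuracy versus Test Accuracy}]\label{rmk:test}
In \cite{ds}, and subsequently in \cite{jeong}, the limit of the denoising accuracy is called population accuracy. The two agree if the population is the set of training inputs, but they can differ on new inputs. Take a new input with inner product $c$ with every member of a group and $0$ with the other samples. By \eqref{eq:kkt}, its logit under the teacher is the group's offset, which has the correct sign for every $p<1/2$ (Appendix~\ref{app:finite}). So the teacher is already correct on such inputs. The margin bound used in the last step of \cite{ds} does not close this gap, because $\|\theta\|^2$ has order $n$ when $\hl$ is fixed.
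\end{remark}
A gain in test accuracy therefore needs a separate argument, which we give in Appendix~\ref{app:test}. Let $\mathcal P_m$ be the uniform distribution on $2m$ inputs, $m$ per class. Their features have inner product $c=1/(m+1)$ within a class and $0$ across classes.

\begin{theorem}[\textbf{SD versus Optimal Regularization in Test Accuracy}]\label{thm:test}
For every $\varepsilon\in(0,1/2)$ there are $m$ and $b>0$ with the following property. Draw $N$ i.i.d.\ samples from $\mathcal P_m$, and flip each label independently with probability $\frac12(1-b\sqrt{2m/N})$. Fix any $\lambda>0$ and let $\xi=1+(1-c)/(8m\lambda)$. For all large $N$, with probability at least $1-\varepsilon$:
\begin{enumerate}
\item[(i)] the student has test accuracy $1$;
\item[(ii)] the teacher has test accuracy at most $1/2+\varepsilon$, simultaneously for all positive values of its regularization parameter.
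\end{enumerate}
\end{theorem}

\section{Logistic Regression with General Features}\label{sec:general}
\textbf{Setting:} The inputs are i.i.d.\ from a distribution $\mathcal P$, with true labels $y(x_i)$. Each label is flipped independently with probability $p(x_i)\in(0,1/2)$. We assume only that $y$, $p$ and $K(x,x')=\langle\phi(x),\phi(x')\rangle$ are measurable, and that $K(x,x)=1$. As in \cite{ds}, $\hl$ is fixed and $N\to\infty$. Teacher and student are as before. We write $s(x)=2y(x)-1$. Norms and distances between functions are in $L^2$ of the law of $(x,\hy)$.

\subsection{Limit of Student and Teacher}
Let $\mathcal K$ be the integral operator of $K$ on $L^2(\mathcal P)$. Let $\tau_j$ be its non-zero eigenvalues and $e_j$ the corresponding orthonormal eigenfunctions. Let $V$ be the closed span of the $e_j$, which is the closure of the range of $\mathcal K$.

\begin{lemma}[\textbf{Shared and Private Features}; cf.\ \cite{dovbysh}]\label{lem:split}
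All $\tau_j$ are positive. Put $\psi(x)=(\sqrt{\tau_j}\,e_j(x))_j$ and $a(x)=1-\|\psi(x)\|^2$. Then $a\ge0$, and almost surely
\[
K_{ij}=\langle\psi(x_i),\psi(x_j)\rangle+a(x_i)\,1\{i=j\}.
\]
If $K(x,x')=\langle\chi(x),\chi(x')\rangle$ for almost every pair, where $\chi$ is a measurable map into a separable Hilbert space, then $a=1-\|\chi\|^2$ almost everywhere. If $K\in[c_1,c_2]$ almost everywhere on a set $A\times A$, then $1-a\in[c_1,c_2]$ almost everywhere on $A$.
\end{lemma}
\noindent We include a short proof in Appendix~\ref{app:split}. The number $a(x)$ is the squared norm of the part of a feature vector that no other sample shares. It equals $1-c$ in the model of \cite{ds}. Put $\kappa(x)=a(x)/\hl$ and $h(q)=q\log q+(1-q)\log(1-q)$. For a bounded function $t(x,\hy)$, define
\begin{gather*}
\mathcal Q=\big\{q(x,\hy)\in[0,1]:\ \E[(q-\hy)g(x)]=0\text{ for all }g\in V\big\},\\
F_t(q)=\E\Big[h(q)+\frac{\kappa(x)}2(q-t)^2\Big],\qquad \Pi(t)=\arg\min_{q\in\mathcal Q}F_t(q).
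\end{gather*}
The set $\mathcal Q$ is closed and convex in $L^2$ and contains $\hy$. The functional $F_t$ is continuous on it, and strongly convex because $h''\ge4$. So $\Pi(t)$ exists and is unique.

\begin{theorem}[\textbf{Limit for Every Kernel}]\label{thm:limit}
Fix $\hl>0$ and $\xi\in\R$. Let $T=\Pi(\hy)$ and $S=\Pi(\xi T+(1-\xi)\hy)$. Then, in probability,
\[
\frac1N\sum_{i=1}^N\big(\qT_i-T(x_i,\hy_i)\big)^2\to0,\qquad
\frac1N\sum_{i=1}^N\big(\qS_i-S(x_i,\hy_i)\big)^2\to0 .
\]
The same holds if the models are fitted with any Gram matrix within $o_P(1)$ of $(K_{ij})$ in operator norm.
\end{theorem}
\noindent The last sentence allows private parts that are only nearly orthogonal, such as random directions in dimension much larger than $N$. The full proof is in Appendix~\ref{app:limit}. Its \textbf{key steps} are as follows.

\smallskip
\noindent\textbf{Step 1.} The predictions minimize an empirical version of $F_t$ plus the penalty $\|\sum_i(t_i-q_i)\psi(x_i)\|^2/(2\hl N)$.

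\smallskip
\noindent\textbf{Step 2.} Substituting $\Pi(t)$ does not give a matching upper bound, since the sampling fluctuation leaves a penalty of order one. We remove this fluctuation by a vanishing correction that keeps the predictions in $[0,1]$.

\smallskip
\noindent\textbf{Step 3.} A lower bound comes from keeping finitely many constraints. The two bounds force the predictions to converge and the penalty to vanish. The second fact is needed to apply the argument again to the student, whose targets depend on the whole sample.

\subsection{Comparison of Student and Teacher}
\begin{theorem}[\textbf{Accuracy with General Features}]\label{thm:acc}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $V=L^2(\mathcal P)$, or that $p$ and $a$ are constant and $s\in V$. If $\xi\ne\xi_\pm(p(x),\kappa(x))$ almost surely, then the student's denoising accuracy converges in probability to
\[
\E\big[\Acc(p(x),\kappa(x),\xi)\big].
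\]
In particular, if $a$ is constant, then $\xi=\xi^*(\kappa)$ gives limiting accuracy $1$.
\item[(ii)] Let $p$ and $a$ be constant, and let $V$ be arbitrary. The student with $\xi=\xi^*(\kappa)$ has denoising error at most
\[
\Big(1+\frac{\kappa\xi^*}{4}\Big)^4\Big(\frac{1}{1-2p}\log\frac{1-p}{p}\Big)^2\dist(s,V)^2+o_P(1).
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Discussion:} For an instance of (i), take any non-atomic $\mathcal P$ on a Euclidean space and $K(x,x')=c\,e^{-\|x-x'\|^2}+(1-c)1\{x=x'\}$. The Gaussian integral operator is injective, so $V=L^2(\mathcal P)$, and $a=1-c$. For any labeling and any noise function $p(x)\in(0,1/2)$, the student at $\xi^*$ has limiting accuracy $1$. The teacher repeats the flipped labels wherever $p(x)>p_{\rm T}$.

Part (ii) bounds the student's error by a multiple of the least-squares error of fitting the \emph{clean} labels from $V$. The multiple stays bounded as $p\to1/2$. Constancy of $a$ cannot simply be dropped. If $V=L^2(\mathcal P)$ and $a$ takes two positive values, each with positive probability, then by (i) and Theorem~\ref{thm:exact}(iii) no $\xi$ works for all $p$.

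\begin{corollary}[\textbf{Correlations in a Range}]\label{cor:range}
Let $p$ be constant, let both classes have positive probability, and fix $c\in(0,1)$ and $d<c$. Suppose that, almost surely, $|K(x,x')-c|\le\varepsilon$ for independent inputs of the same class and $|K(x,x')-d|\le\varepsilon$ for those of different classes. Put $\kappa_0=(1-c)/\hl$. If $\xi\ne\xi_\pm(p,\kappa_0)$, then the student's denoising accuracy is
\[
\Acc(p,\kappa_0,\xi)+O(\varepsilon^2)+o_P(1),
\]
where the implied constant depends only on $c,d,p,\hl,\xi$.
\end{corollary}
\noindent Theorem~\ref{thm:acc} and Corollary~\ref{cor:range} are proved in Appendix~\ref{app:acc}.

\begin{remark}[\textbf{The Average Correlation Is Not Enough}]\label{rmk:avg}
It is hypothesized in \cite{ds} that the average predictions are unchanged if the within-class inner product equals $c$ only in expectation. This fails for the averages compared there, over flipped and over unflipped samples. Let each class be uniform on two unit vectors with inner product $2c-1$, and let the classes be orthogonal. The expected within-class inner product is $c$, but $a=0$ and $V=L^2(\mathcal P)$. Hence $T=S=\E[\hy\mid x]$ for every $\xi$, so SD has no effect. The teacher gives the true class of a flipped sample probability $1-p$, whereas under equicorrelation it gives $(1-p)u<1-p$ (Appendix~\ref{app:exact}).
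\end{remark}

\section{Conclusion}
For logistic regression with flipped labels, we found the exact thresholds of one round of SD and its limit for general features. The imitation parameter that works at all noise levels is determined by the private part of the features and the regularization.

Some limitations remain. Section~\ref{sec:general} concerns denoising accuracy and gives no rate in $N$. Theorem~\ref{thm:multi} needs uniformly spread wrong labels. The separation in test accuracy is for one family of finitely supported distributions, with $p\to1/2$. We have not run experiments.

\clearpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
\section*{Contents}
\begin{itemize}
\item \textbf{Appendices \ref{app:finite}--\ref{app:test}:} Proofs of Theorems \ref{thm:finite}--\ref{thm:test}
\item \textbf{Appendix \ref{app:split}:} Proof of Lemma~\ref{lem:split}
\item \textbf{Appendix \ref{app:limit}:} Proof of Theorem~\ref{thm:limit}
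\item \textbf{Appendix \ref{app:acc}:} Proofs of Theorem~\ref{thm:acc} and Corollary~\ref{cor:range}
\end{itemize}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
\begin{proof}
The equations \eqref{eq:kkt} decouple across groups, and they are invariant under $(t,z)\mapsto(1-t,-z)$. So consider one group of size $n$ with true label $1$ and flipped fraction $p$. There they read
\[
z_i=f+\kappa(t_i-\sigma(z_i)),\qquad f=\frac c{\hl}\sum_j(t_j-\sigma(z_j)).
\]
We call $f$ the offset. For given $f$ and $t$, the first equation is $z+\kappa(\sigma(z)-\frac12)=f+\kappa(t-\frac12)$. Its left side is odd and strictly increasing in $z$. So it has a unique solution $z(f,t)$, which is continuous and strictly increasing in $f$, and
\begin{equation}\label{eq:sign}
\operatorname{sign}z(f,t)=\operatorname{sign}\big(f+\kappa(t-\tfrac12)\big).
\end{equation}
The residual $R(f,t)=t-\sigma(z(f,t))$ is strictly decreasing in $f$. Hence the offset satisfies, for every real $f_0$,
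\begin{equation}\label{eq:compare}
\operatorname{sign}(f-f_0)=\operatorname{sign}\Big(\frac c{\hl}\sum_jR(f_0,t_j)-f_0\Big).
\end{equation}

\noindent\textbf{(i)} Let $\rho=1/(2\xi^*)$. By \eqref{eq:xistar}, $\log\frac{1-\rho}\rho=\kappa\rho$, that is, $\sigma(\kappa\rho)=1-\rho$. Thus $R(0,1)=\rho$ and $R(0,0)=-\rho$. For the teacher, $\sum_jR(0,\hy_j)=\rho n(1-2p)>0$, so its offset $f$ is positive by \eqref{eq:compare}. The student's targets therefore satisfy
\[
t_i=\hy_i-\xi^*R(f,\hy_i)>\hy_i-\xi^*R(0,\hy_i)=\tfrac12 .
\]
By \eqref{eq:sign}, $\kappa R(0,t_i)=z(0,t_i)>0$ for every $i$. So the student's offset is positive by \eqref{eq:compare}, and all its logits are positive by \eqref{eq:sign}.

\smallskip
\noindent\textbf{(ii)} Since $f>0$, \eqref{eq:sign} shows that the teacher is correct on unflipped samples. It is correct on flipped samples if and only if $f>\kappa/2$. We have $R(\kappa/2,0)=-1/2$, so by \eqref{eq:compare} this is equivalent to
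\[
cn\big[2(1-p)R(\kappa/2,1)-p\big]>1-c .
\]
Now $0<z(\kappa/2,1)<3\kappa/2$. Hence $R(\kappa/2,1)$ is less than $1/2$ and tends to $1/2$ as $\lambda\to\infty$. The left side is thus always less than $cn(1-2p)$, and it tends to that value as $\lambda\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We first solve a two-point problem, which is used again in Appendix~\ref{app:acc}. Fix $p\in(0,1/2)$, $\kappa\ge0$ and $v\in\R$. Give an unflipped (``good'') and a flipped (``bad'') sample of class $1$ the targets $t_g=1-pv$ and $t_b=(1-p)v$. We look for $q_g,q_b\in(0,1)$ and an offset $f$ with
\begin{equation}\label{eq:two}
(1-p)q_g+pq_b=1-p,\qquad \logit q_g+\kappa(q_g-t_g)=\logit q_b+\kappa(q_b-t_b)=f .
\end{equation}

\begin{lemma}[\textbf{Two-Point Problem}]\label{lem:two}
The system \eqref{eq:two} has exactly one solution.
\begin{enumerate}
\item[(a)] For $v=0$ (the teacher), $q_g=1-pu$ and $q_b=(1-p)u$. The resulting targets of the student correspond to $v=\xi u$.
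\item[(b)] For $v=\xi u$, the signs of $q_b-\frac12$ and $q_g-\frac12$ are those of $\xi-\xi_-$ and $\xi_+-\xi$, respectively.
\item[(c)] For $v=\xi^*u$, both $q_g$ and $q_b$ are at least $\frac12+\frac{1-2p}3$. In particular, $\xi_-<\xi^*<\xi_+$.
\item[(d)] Let $L_p=\log\frac{1-p}p$. For $v=0$ and for $v=\xi^*u$, we have $0\le f\le(1+\kappa/4)L_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first equation means that $q_g=1-pw$ and $q_b=(1-p)w$ for some $w\in(0,\frac1{1-p})$. The second then becomes $G(w)=\kappa v$, where
\[
G(w)=\kappa w-\logit(1-pw)+\logit((1-p)w)=\kappa w-\log\Big(1+\frac{1-w}{p(1-p)w^2}\Big).
\]
The first expression shows that $G$ is an increasing bijection onto $\R$, so there is exactly one solution. The second shows that $G(u)=0$, which gives (a). If $\kappa=0$, then $w=u=1$ and $f=L_p$, and the other claims are immediate. Let $\kappa>0$.

\smallskip
\noindent(b) We have $q_b>\frac12$ exactly when $w>\frac1{2(1-p)}$, and $G(\frac1{2(1-p)})=\kappa u\xi_-$. Similarly, $q_g>\frac12$ exactly when $w<\frac1{2p}$. This always holds if $p\le1/3$, and otherwise $G(\frac1{2p})=\kappa u\xi_+$. Compare these values with $G(w)=\kappa u\xi$.

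\smallskip
\noindent(c) Equation \eqref{eq:u} says that $p(1-p)u^2H(u)=1$, where $H(u)=(e^{\kappa u}-1)/(1-u)$ is increasing on $(0,1)$. So $u$ is continuous and decreasing in $p\in(0,1/2]$. At $p=1/2$ the equation is $\kappa u=2\log(2/u-1)$, so $u(1/2,\kappa)=1/\xi^*$. Therefore $u\ge1/\xi^*$, and monotonicity of $H$ gives $p(1-p)u^2\le(2\xi^*)^{-2}$. Thus $v=\xi^*u$ satisfies
\[
1\le v\le\frac1{2\sqrt{p(1-p)}} .
\]
Since $G(1)=\kappa\le\kappa v$, we have $w\ge1$. Then $\kappa v=G(w)\ge\kappa w$, so $w\le v$. It follows that $q_b\ge1-p$ and
\[
q_g-\frac12\ge\frac12\Big(1-\sqrt{\frac p{1-p}}\Big)=\frac{1-2p}{2\big(1-p+\sqrt{p(1-p)}\big)}\ge\frac{1-2p}3 .
\]

\noindent(d) For $v=0$, adding the two expressions for $f$ gives
\[
2f=L_p+\log\frac{1-pu}{1-(1-p)u}+\kappa u(1-2p).
\]
As $u\le1$, the middle term lies in $[0,L_p]$. For $v=\xi^*u$, we have $f=\logit(1-pw)+\kappa p(v-w)$ with $1\le w\le v\le\frac1{2p}$. In both cases $0\le f\le L_p+\kappa(1-2p)/2$. Finally, $L_p\ge2(1-2p)$.
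\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{(i)} Consider a group with true label $1$. Suppose the targets on its unflipped and flipped samples are two numbers that converge to $1-pv$ and $(1-p)v$. The mean residual $\bar R_n(f)=\frac1n\sum_jR(f,t_j)$ converges pointwise to a continuous function that decreases strictly from $1-p$ to $-p$. Let $f^\circ$ be its zero. For each $\delta>0$, we have $n\bar R_n(f^\circ-\delta)\to\infty$ and $n\bar R_n(f^\circ+\delta)\to-\infty$. By \eqref{eq:compare}, the offset tends to $f^\circ$. The predictions thus converge to a pair with offset $f^\circ$ and mean residual zero, which is the solution of \eqref{eq:two}. Apply this with $v=0$ and then with $v=\xi u$, and use Lemma~\ref{lem:two}(a)--(c).

\smallskip
\noindent\textbf{(ii)} Since $u<1$, \eqref{eq:thr} gives $\xi_+>1$. The function $p\mapsto u\xi_-$ increases strictly from $-\infty$ to $1$ on $(0,1/2]$. The function $p\mapsto u$ decreases to $1/\xi^*\in(0,1)$. So each of $u\xi_-$ and $u\xi_--u$ changes sign exactly once in $(0,1/2)$, and the former does so first.

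\smallskip
\noindent\textbf{(iii)} The value $\xi^*$ works by Lemma~\ref{lem:two}(c). As $p\uparrow1/2$, both $\xi_-$ and $\xi_+$ tend to $1/u(1/2,\kappa)=\xi^*$. The rest follows from (i).
\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
\begin{proof}
Equation \eqref{eq:kkt} holds with vectors $z_i,t_i,q_i\in\R^C$, where $q_i=\operatorname{softmax}(z_i)$ and the entries of $t_i$ sum to $1$. Fix a group with size $n$, true class $y$ and corrupted fraction $p$. For both teacher and student, permuting the wrong classes only permutes the samples of the group. By uniqueness of the fit, the offset $\frac c{\hl}\sum_j(t_j-q_j)$ has the form $f(\delta_y-\one/C)$, where $\delta_k$ is the $k$th coordinate vector and $f\in\R$. Hence $q_i=q(f,t_i)$, where $q(f,t)$ is the unique positive solution of
\begin{equation}\label{eq:soft}
\log q_k+\kappa q_k=f\,1\{k=y\}+\kappa t_k+\nu\quad(k=1,\dots,C),\qquad\sum_kq_k=1,
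\end{equation}
with $\nu\in\R$ a normalizing constant.

The left side of the first equation increases in $q_k$. So $\nu$ strictly decreases as $f$ increases. Consequently $q_k$ strictly decreases in $f$ for $k\ne y$, and $q_y$ strictly increases. As in \eqref{eq:compare}, it follows that $f>0$ whenever $\sum_j(t_j-q(0,t_j))_y>0$.

Substitution in \eqref{eq:soft}, with the equation for $\xi$, shows that $q(0,\delta_k)=\delta_k-(\delta_k-\one/C)/\xi$. For the teacher the sum above is $n(1-p-1/C)/\xi>0$, so $f>0$. A sample with observed label $k$ then gives the student the target
\[
t=(1-\xi)\delta_k+\xi q(f,\delta_k)=\one/C+\xi\big(q(f,\delta_k)-q(0,\delta_k)\big).
\]
Thus $t_y>1/C>t_l$ for all $l\ne y$. By \eqref{eq:soft}, $q=q(0,t)$ has its strict maximum at $y$. So does $t-q$, because $\kappa(t_l-q_l)=\log q_l-\nu$ for all $l$. The entries of $t-q$ sum to zero, so its $y$th entry is positive. Hence the student also has $f>0$. By \eqref{eq:soft}, all its predictions have their strict maximum at $y$.
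\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
\begin{proof}
The equations for the two classes decouple and are symmetric. It is enough to treat class $1$ with failure probability $\varepsilon/2$. Number its inputs $1,\dots,m$. Their Gram matrix is $K_1=a(I+\one\one^\top/m)$, where $a=1-c=cm$. Let $\mu=N/(2m)$, and let $k_j$ count the draws of input $j$, so that $k_j/\mu\to1$ in probability. For targets $t$, put
\[
U_j=\mu^{-1/2}\sum_{i:\,x_i=j}(2t_i-1),\qquad \bar U=\frac1m\sum_jU_j .
\]

\noindent\textbf{Step 1: an expansion that is uniform in $\lambda$.} By \eqref{eq:kkt}, the logits $z\in\R^m$ satisfy
\[
\hl(K_1^{-1}z)_j+k_j\big(\sigma(z_j)-\tfrac12\big)=\tfrac12\sqrt\mu\,U_j .
\]
Multiply by $z_j$, sum over $j$, and drop non-negative terms. This gives $(\min_jk_j)(\sigma(\|z\|_\infty)-\frac12)\le\frac12\sqrt\mu\,\|U\|_1$. So if $U=O_P(1)$, then $\|z\|_\infty=o_P(1)$ uniformly in $\lambda$. We can then write $k_j(\sigma(z_j)-\frac12)=\frac\mu4(\Delta z)_j$, with $\Delta$ diagonal and $\Delta=I+o_P(1)$ uniformly in $\lambda$.

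Put $\gamma=4\hl/\mu=8m\lambda$. Then $\frac12\sqrt\mu\,z=(\gamma K_1^{-1}+\Delta)^{-1}U$. The eigenvalues of $K_1$ are $2a$ on $\one$ and $a$ on its orthogonal complement. In particular $\gamma K_1^{-1}+I\succeq\frac{1+\gamma}2I$, so replacing $\Delta$ by $I$ changes the inverse by $o_P(1)/(1+\gamma)^2$. Hence, uniformly in $\gamma>0$,
\begin{equation}\label{eq:lin}
\tfrac12\sqrt\mu\,z=\frac a{a+\gamma}\Big(U+\frac\gamma{2a+\gamma}\bar U\one+o_P(1)\Big).
\end{equation}

\noindent\textbf{Step 2: the teacher.} For $t=\hy$, the central limit theorem gives $U\Rightarrow\mathcal N(b\one,I_m)$. Choose $b>0$ with $\mathbb P(\mathcal N(0,1)<-4b)>1/2-\varepsilon$. Consider the event that $b/2<\bar U<2b$ and that more than $(1/2-\varepsilon)m$ coordinates have $U_j<-3b$. Choose $m$ so that its probability under the Gaussian limit exceeds $1-\varepsilon/4$. The event is open, so the same bound holds for all large $N$. At these coordinates the bracket in \eqref{eq:lin} is at most $-b+o_P(1)$, uniformly in $\gamma$. This proves (ii).

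\smallskip
\noindent\textbf{Step 3: the student.} Now fix $\lambda$, so that $\xi=(a+\gamma)/\gamma$. By \eqref{eq:lin}, the vector $U'$ formed from the student's targets is
\[
U'=(1-\xi)U+\tfrac12\xi\sqrt\mu\,\Delta z=\frac a{2a+\gamma}\bar U\one+o_P(1).
\]
Apply \eqref{eq:lin} to $U'$. On the event of Step 2 we have $\bar U>b/2$, so all $m$ logits of the student are positive, outside an event of vanishing probability. This proves (i).
\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}
\begin{proof}
Since $|K|\le1$, the operator $\mathcal K$ is Hilbert--Schmidt, and $K=\sum_j\tau_je_j\otimes e_j$ in $L^2(\mathcal P\otimes\mathcal P)$. Use the bounded versions $e_j(x)=\tau_j^{-1}(\mathcal Ke_j)(x)$. For a bounded $g$, a real $\alpha$ and a fixed $x$, expand $\|\alpha\phi(x)-\frac1N\sum_ig(x_i)\phi(x_i)\|^2$, take expectations and let $N\to\infty$. We get
\[
\alpha^2-2\alpha(\mathcal Kg)(x)+\langle g,\mathcal Kg\rangle\ge0 .
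\]
Taking $\alpha=0$ and $g=e_j$ shows that $\tau_j>0$. Taking $\alpha=1$ and $g=\sum_{j\le J}e_j(x)e_j$ gives $\sum_{j\le J}\tau_je_j(x)^2\le1$. So $\|\psi(x)\|\le1$, and $K(x,x')=\langle\psi(x),\psi(x')\rangle$ for almost every pair. This gives the formula for $K_{ij}$.

Now let $\zeta,\zeta'$ be i.i.d.\ in a separable Hilbert space. If a continuous function of $(\zeta,\zeta')$ lies in a closed set almost surely, then it does so at every pair of points of the support. Hence it does so at $(\zeta,\zeta)$ almost surely. The last two claims follow by applying this to $\zeta=(\psi(x),\chi(x))$, and to $\zeta=\psi(x)$ conditioned on $x\in A$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
Write $\psi_i=\psi(x_i)$ and $\kappa_i=\kappa(x_i)$. For a function $g$ of $(x,\hy)$, write $g[i]=g(x_i,\hy_i)$. We say that uniformly bounded random numbers $t_1,\dots,t_N$ \emph{track} a bounded function $t$ if
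\[
\frac1N\sum_i(t_i-t[i])^2=o_P(1)\qquad\text{and}\qquad\Big\|\sum_i(t_i-\hy_i)\psi_i\Big\|=o_P(\sqrt N).
\]

\begin{lemma}[\textbf{Fitting Preserves Tracking}]\label{lem:track}
If the targets $t_i$ track $t$, then the fitted predictions $q_i$ track $\Pi(t)$.
\end{lemma}
\noindent The labels track $\hy$, so the teacher's predictions track $T$. The student's targets then track $\xi T+(1-\xi)\hy$, and so its predictions track $S$. Thus the lemma implies the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $q^*=\Pi(t)$ and $F^*=F_t(q^*)$.

\smallskip
\noindent\textbf{Step 1: the dual problem.} For $q'\in[0,1]^N$, put $W(q')=\sum_i(t_i-q'_i)\psi_i$ and
\[
D(q')=\frac1N\sum_i\Big[h(q'_i)+\frac{\kappa_i}2(q'_i-t_i)^2\Big]+\frac{\|W(q')\|^2}{2\hl N}.
\]
By Lemma~\ref{lem:split}, $ND(q')=\sum_ih(q_i')+\frac1{2\hl}\sum_{i,j}(t_i-q_i')K_{ij}(t_j-q_j')$. This function is convex. Since $h'=\logit$, \eqref{eq:kkt} says that its gradient vanishes at $q$. So $q$ minimizes $D$.

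A perturbation of the Gram matrix by $o_P(1)$ in operator norm changes $D$ by $o_P(1)$ uniformly on $[0,1]^N$. Below we use only that $D(q)\le\min D+o_P(1)$, so such perturbations are covered. Likewise, replacing $t_i$ by $t[i]$ in the first sum of $D$ costs $o_P(1)$ uniformly.

\smallskip
\noindent\textbf{Step 2: upper bound.} We show that $\mathbb P(D(q)>F^*+\varepsilon)\to0$ for every $\varepsilon>0$. Let $q^\delta=(1-\delta)q^*+\delta\,\E[\hy\mid x]$, with $\delta\in(0,1)$ so small that $F_t(q^\delta)\le F^*+\varepsilon/3$. Then $q^\delta\in\mathcal Q$ and
\begin{equation}\label{eq:room}
\delta p(x)\le q^\delta\le1-\delta p(x).
\end{equation}
The vector $Y=\sum_i(\hy_i-q^\delta[i])\psi_i$ is a sum of i.i.d.\ centered vectors of norm at most $1$, so $\|Y\|=O_P(\sqrt N)$.

Let $M=\E[p(x)\psi\psi^\top]$ and $M_N=\frac1N\sum_ip(x_i)\psi_i\psi_i^\top$. Then $M_N\to M$ in Hilbert--Schmidt norm, in probability. The operator $M$ is positive semidefinite. It is injective because $p>0$ and $\E\langle\beta,\psi\rangle^2=\sum_j\tau_j\beta_j^2$. For fixed $\gamma>0$, define
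\[
\beta=\tfrac1N(M_N+\gamma I)^{-1}Y,\qquad\tilde q_i=q^\delta[i]+p(x_i)\langle\beta,\psi_i\rangle .
\]
We have $\|\beta\|=o_P(1)$. So $\max_i|\tilde q_i-q^\delta[i]|=o_P(1)$, and by \eqref{eq:room}, $\tilde q\in[0,1]^N$ with probability tending to one. Moreover,
\[
\sum_i(\hy_i-\tilde q_i)\psi_i=Y-NM_N\beta=\gamma(M_N+\gamma I)^{-1}Y .
\]
By tracking and the convergence of $M_N$, it follows that $W(\tilde q)=\gamma(M+\gamma I)^{-1}Y+o_P(\sqrt N)$. Uniform continuity of $h$ and the law of large numbers now give
\[
D(q)\le D(\tilde q)+o_P(1)=F_t(q^\delta)+\frac{\|\gamma(M+\gamma I)^{-1}Y\|^2}{2\hl N}+o_P(1).
\]
The middle term has expectation at most $\omega(\gamma):=\E\|\gamma(M+\gamma I)^{-1}\psi\|^2/(2\hl)$. By Markov's inequality, $\limsup_N\mathbb P(D(q)>F^*+\varepsilon)\le3\omega(\gamma)/\varepsilon$. Since $M$ is injective, the contractions $\gamma(M+\gamma I)^{-1}$ tend strongly to zero as $\gamma\to0$. So $\omega(\gamma)\to0$ by dominated convergence, which proves the claim.

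\smallskip
\noindent\textbf{Step 3: lower bound.} Let $\mathcal Q_J\supseteq\mathcal Q$ be defined by the constraints for $e_1,\dots,e_J$ only. If there are finitely many $e_j$, take $J$ to be their number throughout. For each $(x,\hy)$ and $f\in\R$, let
\[
\Gamma(f)=\max_{w\in[0,1]}\Big\{fw-h(w)-\frac{\kappa(x)}2(w-t)^2\Big\}.
\]
This function is convex and differentiable, and $\Gamma'(f)$ is the maximizer. Also $|\Gamma(f)-\max(f,0)|$ is bounded by a constant.

For $\beta\in\R^J$, padded with zeros, put $f_\beta=\langle\beta,\psi\rangle$. Then $\E[\Gamma(f_\beta)-\hy f_\beta]\ge\E[p(x)|f_\beta|]-\text{const}$, and $\beta\mapsto\E[p(x)|f_\beta|]$ is a norm on $\R^J$. So the left side has a minimizer $\beta^J$. Put $f^J=f_{\beta^J}$, $q^J=\Gamma'(f^J)$ and $F^J=F_t(q^J)$. Stationarity in $\beta$ says that $q^J\in\mathcal Q_J$. Since $h''\ge4$, we have for all $w\in[0,1]$
\begin{equation}\label{eq:point}
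h(w)+\frac\kappa2(w-t)^2-f^J(w-\hy)\ \ge\ h(q^J)+\frac\kappa2(q^J-t)^2-f^J(q^J-\hy)+2(w-q^J)^2 .
\end{equation}
Taking expectations gives $F_t(g)\ge F^J+2\|g-q^J\|^2$ for all $g\in\mathcal Q_J$. Hence $F^J$ is non-decreasing and at most $F^*$, and $2\|q^{J'}-q^J\|^2\le F^{J'}-F^J$ for $J'>J$. So $q^J$ converges in $L^2$. Its limit lies in $\mathcal Q$ and has value at most $F^*$. Therefore $q^J\to q^*$ and $F^J\to F^*$.

Now fix $J$ and write $W=W(q)$. Completing the square and using tracking,
\[
\frac{\|W\|^2}{4\hl}\ge\langle\beta^J,W\rangle-\hl\|\beta^J\|^2=-\sum_if^J[i]\,(q_i-\hy_i)+o_P(N).
\]
Apply this to half of the penalty in $D(q)$. Then use \eqref{eq:point} at each sample with $w=q_i$, followed by the law of large numbers. We obtain
\[
D(q)\ge F^J+\frac2N\sum_i(q_i-q^J[i])^2+\frac{\|W\|^2}{4\hl N}-o_P(1).
\]
By Step 2, the two middle terms sum to at most $F^*-F^J+o_P(1)$. Also $\frac1N\sum_i(q^J[i]-q^*[i])^2\to\|q^J-q^*\|^2$. Letting $J\to\infty$ gives $\frac1N\sum_i(q_i-q^*[i])^2=o_P(1)$ and $\|W\|=o_P(\sqrt N)$. Finally, $\sum_i(q_i-\hy_i)\psi_i=\sum_i(t_i-\hy_i)\psi_i-W=o_P(\sqrt N)$.
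\end{proof}

\section{Proofs of Theorem~\ref{thm:acc} and Corollary~\ref{cor:range}}\label{app:acc}
\begin{lemma}[\textbf{Stability}]\label{lem:stab}
If $q^\circ\in\mathcal Q$ is bounded away from $0$ and $1$, then
\[
\|\Pi(t)-q^\circ\|\le\tfrac14\dist\big(\logit q^\circ+\kappa(x)(q^\circ-t),\,V\big).
\]
\end{lemma}
\begin{proof}
Let $q=\Pi(t)$ and $g=\logit q^\circ+\kappa(x)(q^\circ-t)$. Strong convexity gives $F_t(q)\ge F_t(q^\circ)+\E[g(q-q^\circ)]+2\|q-q^\circ\|^2$. Since $q$ is the minimizer on $\mathcal Q$, it also gives $F_t(q^\circ)\ge F_t(q)+2\|q-q^\circ\|^2$. Add the two inequalities. As $q-q^\circ$ is orthogonal to $V$, we get $4\|q-q^\circ\|^2\le\dist(g,V)\|q-q^\circ\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
For $y(x)=1$, let $T^\circ(x,\cdot)$ and $S^\circ(x,\cdot)$ be the solutions of \eqref{eq:two} at $(p(x),\kappa(x))$, with $v=0$ and $v=\xi u$ respectively. For $y(x)=0$, define them by the reflection $(\hy,q)\mapsto(1-\hy,1-q)$. Both have conditional mean $\E[\hy\mid x]$, so they lie in $\mathcal Q$. Let $f_{\rm T}$ and $f_{\rm S}$ be the two offsets, and put $t^\circ=\xi T^\circ+(1-\xi)\hy$. Then
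\begin{equation}\label{eq:ref}
\logit T^\circ+\kappa(T^\circ-\hy)=f_{\rm T}\,s,\qquad\logit S^\circ+\kappa(S^\circ-t^\circ)=f_{\rm S}\,s .
\end{equation}
If $p$ and $a$ are constant, then so are $f_{\rm T}$ and $f_{\rm S}$. In that case Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:close}
\|T-T^\circ\|\le\tfrac14|f_{\rm T}|\dist(s,V),\qquad
\|S-S^\circ\|\le\tfrac14|f_{\rm S}|\dist(s,V)+\tfrac14\kappa|\xi|\,\|T-T^\circ\|.
\end{equation}

\noindent\textbf{(i)} We claim that $T=T^\circ$ and $S=S^\circ$. Under the second hypothesis this follows from \eqref{eq:close}. If $V=L^2(\mathcal P)$, the constraint defining $\mathcal Q$ is $\E[q\mid x]=\E[\hy\mid x]$. The minimization then separates over $x$ into convex problems whose Lagrange conditions are \eqref{eq:two}. This gives $T=T^\circ$, and then $S=S^\circ$.

By Lemma~\ref{lem:two}(b), $S^\circ\ne\frac12$ almost surely, and $S^\circ$ is correct with probability $\E[\Acc(p(x),\kappa(x),\xi)]$. For any $\delta>0$, the fraction of samples on which $\qS_i$ and $S^\circ[i]$ give different decisions is at most
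\begin{equation}\label{eq:count}
\frac1N\sum_i1\big\{|S^\circ[i]-\tfrac12|<\delta\big\}+\frac1{\delta^2N}\sum_i\big(\qS_i-S^\circ[i]\big)^2 .
\end{equation}
By Theorem~\ref{thm:limit}, this tends in probability to $\mathbb P(|S^\circ-\frac12|<\delta)+\|S-S^\circ\|^2/\delta^2$. Here the second term is zero, and the first vanishes as $\delta\to0$. The statement about $\xi^*$ follows from Lemma~\ref{lem:two}(c).

\smallskip
\noindent\textbf{(ii)} By Lemma~\ref{lem:two}(c), $S^\circ$ is always correct and is at distance at least $\delta=(1-2p)/3$ from $\frac12$. By \eqref{eq:close} and Lemma~\ref{lem:two}(d),
\[
\|S-S^\circ\|\le\tfrac14\big(1+\tfrac\kappa4\big)\big(1+\tfrac{\kappa\xi^*}4\big)L_p\dist(s,V).
\]
Insert this in the limit of \eqref{eq:count}, and use $\xi^*\ge1$ and $9/16\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
By Lemma~\ref{lem:split}, $|\kappa(x)-\kappa_0|\le\varepsilon/\hl$ almost surely. Let $\pi_0,\pi_1$ be the class probabilities. The function $\mathcal K\big(1\{y=1\}/\pi_1-1\{y=0\}/\pi_0\big)$ lies in $V$ and is within $2\varepsilon$ of $(c-d)s$ almost everywhere. So $\dist(s,V)\le2\varepsilon/(c-d)$.

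Define $T^\circ$, $S^\circ$, $t^\circ$, $f_{\rm T}$ and $f_{\rm S}$ as above, but with the constant $\kappa_0$ in place of $\kappa(x)$. Put $t=\xi T+(1-\xi)\hy$. By \eqref{eq:ref},
\begin{align*}
\logit T^\circ+\kappa(x)(T^\circ-\hy)&=f_{\rm T}s+(\kappa(x)-\kappa_0)(T^\circ-\hy),\\
\logit S^\circ+\kappa(x)(S^\circ-t)&=f_{\rm S}s+(\kappa(x)-\kappa_0)(S^\circ-t^\circ)+\kappa(x)\xi(T^\circ-T).
\end{align*}
Since $\kappa(x)\le1/\hl$, Lemma~\ref{lem:stab} gives first $\|T-T^\circ\|=O(\varepsilon)$ and then $\|S-S^\circ\|=O(\varepsilon)$. The function $S^\circ$ is correct with probability $\Acc(p,\kappa_0,\xi)$. It takes at most four values, none equal to $\frac12$. Apply \eqref{eq:count} with $\delta$ equal to their least distance from $\frac12$.
\end{proof}

\end{document}
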